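\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbf{C}}
\newcommand{\Gen}{G_{\CC}}
\newcommand{\TC}{T_{\CC}}
\newcommand{\Compl}{\textsl{Compl}}
\newcommand{\Sub}{\textsl{Sub}}
\newcommand{\qc}{\sqsubseteq}
\newcommand{\la}{\leftarrow}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\true}{\mathit{true}}
\newcommand{\reader}{\mathit{reader}}
\newcommand{\loan}{\mathit{loan}}
\newcommand{\overdue}{\mathit{overdue}}

\title{Complete Generalizations of Conjunctive Queries\\ from One Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
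\maketitle

\begin{abstract}
This paper concerns conjunctive queries over databases whose complete parts are
described by finitely many table completeness statements. Corman, Nutt and
Savkovi\'c proved that a query with a complete generalization has a minimal one,
which is unique up to equivalence and is the least fixed point of a monotonic
operator. We give a short proof of this theorem from the definitions. It rests on
one lemma: the operator sends a query $Q$ to the most specific query that is sure
to find, in the available data, all the answers that $Q$ has over the ideal data.
The proof needs no query minimization, no earlier test for completeness, and no
separate fixed-point lemma. It also shows that the minimal complete generalization
remains optimal among all queries preserved under homomorphisms.
\end{abstract}

\section{Introduction}

A database often stores only some of the facts that hold in its application
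domain, and a query evaluated over it may then miss answers. If certain parts of
the tables are known to be complete, however, some queries are guaranteed to miss
nothing. Such queries are called \emph{complete}. A query without this guarantee
can be approximated by a complete one, either from above, by a
\emph{generalization}, or from below, by a \emph{specialization}.

For a small example, take a library database that is known to contain
\emph{(i)}~all readers and \emph{(ii)}~all loans of overdue books, while its list
of overdue books may have gaps. The query $Q$ for the readers who hold an overdue
book is not complete. The query $Q_1$ for the readers who hold some book will find
every reader that $Q$ ought to find. But $Q_1$ may miss some of its own answers,
because other loans may be unrecorded. These answers are in turn found by the
query $Q_2$ for all readers, which is complete. Our proof follows this pattern: it
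passes repeatedly to the most specific query that finds what the previous one
ought to find.

The model of ideal and available data goes back to Motro~\cite{Motro}, and
statements about complete parts of tables to Levy~\cite{Levy}. Razniewski and
Nutt~\cite{RN} reduced completeness checking to query containment, and Nutt,
Paramonov and Savkovi\'c~\cite{NPS} gave a test on the canonical database of the
query. Complete approximations appear in the system demonstration~\cite{Demo},
which already states that the best generalization is unique and is found by
iteration; see also~\cite{AMW}. Corman, Nutt and Savkovi\'c~\cite{CNS} developed
the theory. Their main result~\cite[Proposition~12]{CNS} identifies the
\emph{minimal complete generalization} (MCG) of a conjunctive query, if there is
one, as the least fixed point of an operator $\Gen$ that deletes atoms.

Their proof is the only one we know of. It imports the test of~\cite{NPS} and the
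theorems of Chandra and Merlin~\cite{CM} on containment and minimization. It then
analyzes minimal complete queries and their instantiations (Lemma~9), reduces the
search to subqueries (Proposition~8), shows that $\Gen$ is monotonic and has the
complete queries as its fixed points (Proposition~10), and applies a fixed-point
lemma for preorders (Lemma~11).

\paragraph{Contributions}
We work in the setting of~\cite{CNS}: conjunctive queries under set semantics,
finite sets of table completeness statements, and neither comparisons nor
integrity constraints.
\begin{itemize}
\item We prove the MCG theorem in full, including the monotonicity of $\Gen$ and
  the description of its fixed points (Theorem~\ref{thm:main}). All the
  ingredients listed above are replaced by Lemma~\ref{lem:cover}, whose
  two-paragraph proof uses only the definitions.
\item By the same proof, the MCG is contained in every complete query that
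  contains the given one and is preserved under homomorphisms. So unions and
  positive recursion cannot improve on it.
\item As a supplement, we derive short proofs of two results of~\cite{CNS} on
  specializations: the description of complete instantiations by unifiers, and,
  for acyclic statements, the bound on the size of maximal complete
  specializations up to equivalence.
\end{itemize}
The technique in the proof of the lemma is classical. It is the freezing argument
of~\cite{CM} combined with one round of the chase~\cite{JK,FKMP}, where
completeness statements are read as dependencies from the ideal to the available
data~\cite{RN}. The lemma compares two queries, and the case where they coincide
is in substance~\cite[Theorem~2]{NPS}. Our observation is that the two-query form
is no harder to prove, and that it is exactly the induction step of the MCG
theorem.

\paragraph{Organization}
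Section~\ref{sec:compl} contains the definitions and Section~\ref{sec:gen} the
whole proof of the main theorem. Section~\ref{sec:spec}, on which that proof does
not depend, treats specializations.

\section{Query Completeness}\label{sec:compl}

\paragraph{Preliminaries}
A \emph{term} is a variable or a constant from an infinite set $\dom$. An
\emph{atom} is a relation symbol applied to a tuple of terms, and an
\emph{instance} is a finite set of atoms without variables. A \emph{substitution}
replaces variables by terms and leaves constants unchanged. It is an
\emph{assignment} if its values are constants.

A \emph{query} is a rule $Q(\bar u)\la B$, where $\bar u$ is a tuple of terms and
the \emph{body} $B$ is a finite set of atoms. We put $|Q|=|B|$. The answers to $Q$
over an instance $D$ form the set
\[
  Q(D)=\{\alpha\bar u \mid \alpha \text{ is an assignment and }
                           \alpha B\subseteq D\}.
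\]
The query is \emph{safe}, or a \emph{conjunctive query} (CQ), if each variable of
$\bar u$ occurs in $B$. As in~\cite{CNS}, we admit unsafe queries because deleting
atoms can produce them.

For queries of the same arity, $Q$ is \emph{contained} in $Q'$, written
$Q\qc Q'$, if $Q(D)\subseteq Q'(D)$ for all~$D$. We write $Q\equiv Q'$ if
containment holds both ways. A \emph{subquery} of $Q$ has the same tuple $\bar u$
and a subset of $B$ as its body. Every subquery of $Q$ contains $Q$. The set of
all subqueries, safe or not, is denoted by $\Sub_Q$.

\paragraph{Completeness Theory}
An \emph{incomplete database} is a pair $(D^i,D^a)$ of an \emph{ideal} and an
\emph{available} instance with $D^a\subseteq D^i$. A \emph{table completeness
statement} (TCS) has the form $\Compl(A;G)$, where $A$ is an atom and the
\emph{condition} $G$ is a finite set of atoms, written $\true$ if empty. We
abbreviate $\{A\}\cup G$ to $(A,G)$. The pair $(D^i,D^a)$ \emph{satisfies} the
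statement if, for all assignments~$\beta$,
\begin{equation}\label{eq:sat}
  \beta(A,G)\subseteq D^i \quad\Longrightarrow\quad \beta A\in D^a .
\end{equation}
From now on, $\CC$ is a finite set of TCSs. A query $Q$ is \emph{complete}
(wrt~$\CC$) if $Q(D^i)=Q(D^a)$ for every incomplete database that satisfies
$\CC$. Only the inclusion $Q(D^i)\subseteq Q(D^a)$ is at issue, since the other
one follows from $D^a\subseteq D^i$.

\begin{example}\label{ex:library}
The library is described by the statements
\[
  \Compl(\reader(X);\true) \qquad\text{and}\qquad
  \Compl(\loan(X,Y);\overdue(Y)).
\]
Both hold if $D^i=\{\reader(a),\loan(a,b),\overdue(b)\}$ and $D^a$ lacks only the
last fact. Hence the query $Q(X)\la\reader(X),\loan(X,Y),\overdue(Y)$ is not
complete. \hfill$\triangle$
\end{example}

\section{Query Generalization}\label{sec:gen}

\begin{definition}[Minimal Complete Generalization~\cite{CNS}]
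A \emph{complete generalization} of a CQ $Q$ is a complete CQ that contains $Q$.
It is an \emph{MCG} of $Q$ if it is equivalent to every complete generalization of
$Q$ that it contains.
\end{definition}

\paragraph{Computing Minimal Complete Generalizations}
For a finite set $B$ of atoms, let
\begin{equation}\label{eq:T}
  \TC(B)=\{\beta A \mid \Compl(A;G)\in\CC,\ \beta\text{ is a substitution, and }
                        \beta(A,G)\subseteq B\}.
\end{equation}
This is a subset of $B$. The \emph{generalization operator} $\Gen$ maps a query
with body $B$ to its subquery with body $\TC(B)$.%
\footnote{In~\cite{CNS}, the variables of $B$ are renamed to new constants before
the statements are matched, and renamed back afterwards. The renaming is
one-to-one, so the operator is the same.}
A query $P$ is a \emph{fixed point} of $\Gen$ if $\Gen(P)\equiv P$.

The following theorem comprises Propositions~10, 12 and~13 of~\cite{CNS}, and
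implies their Proposition~8.

\begin{theorem}[MCGs are Least Fixed Points]\label{thm:main}
Let $\CC$ be a finite set of TCSs. The operator $\Gen$ is monotonic wrt $\qc$, and
its fixed points are exactly the complete queries. Moreover, let $Q$ be a CQ, and
put $Q_0=Q$ and $Q_{j+1}=\Gen(Q_j)$. Then
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt]
\item $Q_{n+1}=Q_n$ for some $n\le|Q|$; we write $\tilde Q$ for $Q_n$;
\item $\tilde Q$ is complete;
\item $\tilde Q\qc Q'$ for every complete query $Q'$, safe or not, with
      $Q\qc Q'$;
\item $\tilde Q$ is a least fixed point of $\Gen$ in $\Sub_Q$;
\item if $\tilde Q$ is safe, it is the unique MCG of $Q$ up to equivalence; if it
      is unsafe, $Q$ has no complete generalization.
\end{enumerate}
\end{theorem}

Completeness compares the ideal and the available answers to a single query. For
the proof we allow a different query on each side.

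\begin{definition}[Covering]
A query $P'$ \emph{covers} a query $P$ if $P(D^i)\subseteq P'(D^a)$ for every
incomplete database $(D^i,D^a)$ that satisfies $\CC$.
\end{definition}

\begin{lemma}[Characterization of Covering]\label{lem:cover}
For all queries $P(\bar u)\la B$ and $P'(\bar u')\la B'$ of the same arity,
\[
  P' \text{ covers } P \quad\Longleftrightarrow\quad \Gen(P)\qc P'.
\]
\end{lemma}

\begin{proof}
Let $B_1=\TC(B)$ be the body of $\Gen(P)$.

$(\Leftarrow)$ Let $(D^i,D^a)$ satisfy $\CC$, and let $\alpha B\subseteq D^i$.
Each atom of $B_1$ has the form $\beta A$ with $\Compl(A;G)\in\CC$ and
$\beta(A,G)\subseteq B$. Then $\alpha\beta(A,G)\subseteq D^i$, so
$\alpha\beta A\in D^a$ by~\eqref{eq:sat}. Thus $\alpha B_1\subseteq D^a$, and
$\alpha\bar u\in\Gen(P)(D^a)\subseteq P'(D^a)$.

$(\Rightarrow)$ Let $\theta$ replace the variables of $P$ by distinct constants
that occur in none of $P$, $P'$ and~$\CC$. Let $\theta^{-1}$ undo this replacement
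and fix all other constants. The incomplete database $(\theta B,\theta B_1)$
satisfies every $\Compl(A;G)\in\CC$: if $\beta(A,G)\subseteq\theta B$, then
$\theta^{-1}\beta(A,G)\subseteq B$, so $\theta^{-1}\beta A\in B_1$
by~\eqref{eq:T}, that is, $\beta A\in\theta B_1$. Since
$\theta\bar u\in P(\theta B)$ and $P'$ covers $P$, there is an assignment $\delta$
with $\delta\bar u'=\theta\bar u$ and $\delta B'\subseteq\theta B_1$. Now,
whenever $\alpha B_1\subseteq D$, the assignment $\alpha\theta^{-1}\delta$ maps
$B'$ into $D$ and $\bar u'$ to $\alpha\bar u$. Hence $\Gen(P)\qc P'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A query $P$ is complete iff it covers itself, which by the lemma means
$\Gen(P)\qc P$. As $\Gen(P)$ is a subquery of $P$, this is the same as
$\Gen(P)\equiv P$. For monotonicity, let $P\qc P'$. By the lemma, $\Gen(P')$
covers $P'$. It therefore covers $P$, and the lemma gives $\Gen(P)\qc\Gen(P')$.

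(a) Every step that changes the query deletes an atom.

(b) By (a), $\tilde Q$ is a fixed point.

(c) Since $Q'$ covers itself, it covers every query contained in it. By the lemma,
$Q_j\qc Q'$ thus implies $Q_{j+1}\qc Q'$. The claim follows by induction from
$Q_0\qc Q'$.

(d) The fixed point $\tilde Q$ lies in $\Sub_Q$. Any fixed point in $\Sub_Q$ is
complete and contains $Q$, so it contains $\tilde Q$ by~(c).

(e) If $\tilde Q$ is safe, then by (b) and (c) it is a complete generalization
contained in all others. So it is an MCG, and every MCG is equivalent to it. If
$\tilde Q$ is unsafe, it has infinitely many answers over the image of its body
under any assignment. A CQ has only finitely many answers over an instance, so no
CQ contains $\tilde Q$. By~(c), $Q$ has no complete generalization.
\end{proof}

\paragraph{Generalization Algorithm}
Algorithm~1 of~\cite{CNS} applies $\Gen$ until the query stops changing or becomes
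unsafe. Its correctness is immediate from (a) and (e), because the subqueries of
an unsafe query are unsafe.

\begin{example}
For the query of Example~\ref{ex:library}, the iteration gives
\[
  Q_1(X)\la\reader(X),\loan(X,Y) \qquad\text{and}\qquad Q_2(X)\la\reader(X).
\]
Here $Q_1$ covers $Q$ but not itself, while $Q_2$ covers both $Q_1$ and itself.
The MCG is $Q_2$. \hfill$\triangle$
\end{example}

\paragraph{Beyond Conjunctive Generalizations}
Containment, completeness and covering make sense for any mapping $Q'$ from
instances to sets of tuples of a fixed arity. Such a mapping is \emph{preserved
under homomorphisms} if there is a finite set $K\subseteq\dom$ such that
$h(Q'(D))\subseteq Q'(D')$ whenever $h\colon\dom\to\dom$ fixes $K$ pointwise and
$hD\subseteq D'$. Unions of CQs and Datalog queries without negation or
comparisons are examples.

\begin{proposition}
Theorem~\ref{thm:main}\textup{(c)} holds for every complete mapping $Q'$ that
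contains $Q$ and is preserved under homomorphisms.
\end{proposition}

\begin{proof}
The proof of (c) uses only direction $(\Rightarrow)$ of Lemma~\ref{lem:cover},
with $P'=Q'$. In that direction, choose the new constants outside $K$. As before,
$\theta\bar u\in Q'(\theta B_1)$. If $\alpha$ assigns constants to the variables
of $P$ and $\alpha B_1\subseteq D$, then preservation under
$h=\alpha\theta^{-1}$ gives $\alpha\bar u\in Q'(D)$.
\end{proof}

The preservation assumption cannot be dropped. Under $\Compl(R(X);\true)$ and
$\Compl(S(X,X);\true)$, the MCG of $Q(X,Y)\la R(X),R(Y),S(X,Y)$ has the body
$R(X),R(Y)$. The formula $R(X)\wedge R(Y)\wedge(X\neq Y\vee S(X,X))$ is also
complete and contains $Q$. Unlike the MCG, it does not return $(a,a)$ over
$\{R(a)\}$.

\section{Query Specialization}\label{sec:spec}

A \emph{complete specialization} of a CQ $Q$ is a complete CQ contained in $Q$. It
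is a \emph{maximal complete specialization} (MCS) if it is maximal among these
wrt~$\qc$. The two results below, and the ideas of unifying with statements and of
following their conditions backwards, are due to~\cite{CNS}.

In this section we use the homomorphism theorem of Chandra and Merlin~\cite{CM}:
two CQs $P(\bar u)\la B$ and $P'(\bar u')\la B'$ satisfy $P\qc P'$ iff there is a
substitution $\delta$ with $\delta\bar u'=\bar u$ and $\delta B'\subseteq B$. We
call a CQ \emph{stable} if $\Gen$ deletes none of its atoms. By
Theorem~\ref{thm:main}, stable CQs are complete, and every complete CQ $P$ is
equivalent to a stable one, namely~$\tilde P$.

\subsection{Complete Instantiations}

For a CQ $Q(\bar u)\la B$ and a substitution $\gamma$, the \emph{instantiation}
$\gamma Q$ has head terms $\gamma\bar u$ and body $\gamma B$. It is contained in
$Q$. The next definition is~\cite[Definition~20]{CNS}, with the usual renaming of
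rule variables made explicit.

\begin{definition}[Complete Unifier]
Give each atom of $B$ its own copy of $\CC$, written in new variables. A
substitution $\gamma$ is a \emph{complete unifier} for $Q$ if, for each $A\in B$,
the copy given to $A$ contains a statement $\Compl(A';G)$ with
$\gamma A'=\gamma A$ and $\gamma G\subseteq\gamma B$.
\end{definition}

\begin{proposition}[{\cite[Proposition~21 and Theorem~23]{CNS}}]
Let $Q$ be a CQ. For every complete unifier $\gamma$, the query $\gamma Q$ is
complete. Every complete instantiation of $Q$ is equivalent to a query of this
form.
\end{proposition}

\begin{proof}
The copies of $\CC$ share no variables with each other or with $Q$. So
by~\eqref{eq:T}, a substitution $\gamma$ on the variables of $Q$ extends to a
complete unifier iff $\gamma Q$ is stable. This gives the first claim.

Given a complete instantiation, choose an equivalent instantiation $\gamma Q$ with
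the fewest atoms. By Theorem~\ref{thm:main}, $\Gen(\gamma Q)$ is equivalent to
$\gamma Q$, and in particular safe. So there is a $\delta$ with
$\delta\gamma\bar u=\gamma\bar u$ and
$\delta\gamma B\subseteq\TC(\gamma B)\subseteq\gamma B$. The query
$\delta\gamma Q$ is both an instantiation and a subquery of $\gamma Q$, and hence
equivalent to it. By the choice of $\gamma$, both inclusions are equalities. Thus
$\gamma Q$ is stable.
\end{proof}

\subsection{Adding Atoms}

The \emph{dependency graph} of $\CC$ has, for each $\Compl(A;G)\in\CC$, an edge
from the relation symbol of $A$ to each relation symbol in $G$. The set $\CC$ is
\emph{acyclic} if this graph has no directed cycle, loops included.

\begin{proposition}[{cf.~\cite[Theorem~18]{CNS}}]
Let $\CC$ be acyclic, with $s$ relation symbols and at most $g$ atoms in each
condition. Every complete specialization of a CQ $Q$ is contained in one with at
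most $|Q|\,(1+g+\dots+g^{s-1})$ atoms. In particular, every MCS of $Q$ is
equivalent to a CQ within this bound.
\end{proposition}

\begin{proof}
Let $Q'(\bar u')\la B'$ be a complete specialization of $Q(\bar u)\la B$. We may
assume that $Q'$ is stable. Choose $\delta$ with $\delta\bar u=\bar u'$ and
$\delta B\subseteq B'$. For each atom of $B'$, fix one way of writing it as
$\beta A$ with $\Compl(A;G)\in\CC$ and $\beta G\subseteq B'$, and call the atoms
of $\beta G$ its \emph{children}. Let $S$ consist of the atoms of $\delta B$ and
all their descendants.

The query $Q''(\bar u')\la S$ is safe and contained in $Q$, since
$\delta B\subseteq S$. It contains $Q'$, since $S\subseteq B'$. It is stable, and
hence complete, since $S$ is closed under children. Finally, an atom has at most
$g$ children, and passing to a child follows an edge of the dependency graph,
which can be done at most $s-1$ times in a row. This gives the bound on $|S|$.
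\end{proof}

\section{Conclusion}

The operator $\Gen$ is defined by deleting atoms, but it also has a semantic
description: $\Gen(P)$ is the most specific query that covers $P$. Since a query
is complete exactly when it covers itself, the MCG theorem of Corman, Nutt and
Savkovi\'c follows from this description by one induction. We have not revisited
their complexity results, their example of a query without an MCS, or their
search for specializations of a prescribed size.

Covering can also be defined in the presence of keys and foreign keys. It would be
useful to know for which such constraints a most specific covering query exists
and the iteration terminates.

\end{document}
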